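\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ZZ}{\mathcal{Z}}

\title[The potential of charges on a line]{The potential of charges on a line:
a charge-adaptive algorithm and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cost, in exact real arithmetic, of approximating
$$
u_j = \sum_{i=1, i \ne j}^n \frac{\alpha_i}{x_i - x_j}, \quad \text{for} \quad
j = 1,\ldots,n,
$$
to within $\varepsilon \sum_i |\alpha_i|$, for sorted points in $[0,1]$. We give
an algorithm that uses $\OO(\sum_j \log^2 q_j)$ operations, where $q_j \le n$
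measures the crowding near $x_j$ at accuracy $\varepsilon$. For Chebyshev nodes,
and with high probability for uniformly random points, the cost is
$\OO(n (\log\log \varepsilon^{-1})^2)$. Only $\OO(\sum_j \log q_j)$ of the
operations are nonscalar multiplications, divisions or comparisons. For
algebraic computation trees we prove that this count is optimal in the worst
case over nearly equispaced points of any given spacing, once the $q_j$ exceed a
constant. We also prove that, for fixed $\varepsilon$, a tree whose output is
linear in the charges needs $\Omega(n \log\log n)$ operations on a family of
inputs where our algorithm needs $\OO(n)$.
\end{abstract}

\maketitle

\section{Introduction and motivation}
\subsection{Introduction}
Let real charges $\alpha_1,\ldots,\alpha_n$ be placed at points
$x_1 < \cdots < x_n$ of $[0,1]$. This paper concerns the cost of approximating
the sums
\begin{equation} \label{sum}
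u_j = \sum_{i=1, i \ne j}^n \frac{\alpha_i}{x_i - x_j}, \quad \text{for} \quad
j = 1,\ldots,n,
\end{equation}
by numbers $\tilde u_j$ that satisfy
\begin{equation} \label{err}
|\tilde u_j - u_j| \le \varepsilon \sum_{i=1}^n |\alpha_i|, \quad \text{for}
\quad j = 1,\ldots,n.
\end{equation}
The main theorem of Gimbutas, Marshall and Rokhlin \cite[Theorem 2.1]{GMR}
bounds this cost, for any $\delta > 0$, by
\begin{equation} \label{old}
\OO\big(n \log(\delta^{-1}) \log(\varepsilon^{-1}) + N_\delta\big), \quad
\text{where} \quad N_\delta := \sum_{j=1}^n \#\{i : |x_i - x_j| < \delta\}.
\end{equation}
For fixed $\varepsilon$ this gives $\OO(n \log n)$ for Chebyshev nodes and for
random points, and it is quadratic in the worst case.

We describe an algorithm whose cost per point is, for every configuration, at
most a constant times the squared logarithm of the cost per point in
\eqref{old}. For fixed $\varepsilon$ it takes linear time on Chebyshev nodes
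and, with high probability, on random points. We also prove a lower bound that
matches its number of nonscalar multiplications, divisions and comparisons on
nearly equispaced points.

The algorithm is a multipole method that inspects the charges before it chooses
the lengths of its expansions. The tolerance in \eqref{err} is proportional to
the total charge, and few intervals can hold much more than their share of that
total. As a result the lengths $p_B$, one for each interval $B$ in the tree, can
be chosen so that
$$
\sum_B p_B^2 = \OO(n),
$$
with a constant independent of $\varepsilon$, the points and the charges. What
remains is exact polynomial arithmetic on small groups of neighboring points.

\subsection{Relation to past work} \label{past}
The sums \eqref{sum} can be computed exactly in $\OO(n \log^2 n)$ operations,
see Gerasoulis \cite{Ger}. The Fast Multipole Method of Greengard and Rokhlin
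\cite{GR}, in its adaptive and one-dimensional forms \cite{CGR,DGR}, costs
$\OO(np)$ with expansions of length $p$. Pan, Reif and Tate \cite{PRT} and Reif
and Tate \cite{RT} combined it with fast polynomial arithmetic, which lowers the
cost to $\OO(n \log^2 p)$. For Chebyshev or random points, the usual error
analysis gives \eqref{err} when $p$ is of order $\log(n/\varepsilon)$. With the
classical FFT, the bounds for such points compare as follows.
\begin{center}
\begin{tabular}{l|l}
Method & Operations needed for \eqref{err} \\ \hline
Sums of exponentials \cite{GMR} & $\OO(n \log n \log \varepsilon^{-1})$ \\
Exact evaluation \cite{Ger} & $\OO(n \log^2 n)$ \\
Multipole method \cite{GR,DGR} & $\OO(n \log(n/\varepsilon))$ \\
Multipole method with fast arithmetic \cite{PRT,RT} &
$\OO(n (\log\log(n/\varepsilon))^2)$ \\
This paper & $\OO(n (\log\log \varepsilon^{-1})^2)$
\end{tabular}
\end{center}
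The recent faster Fourier transforms \cite{OAI,YL} lower each exponent $2$ in
this table slightly, ours included.

We borrow the translation operators from \cite{GR} and the use of polynomial
arithmetic on small groups from \cite{PRT,RT}. Expansions of variable length are
also an old idea: Sauter \cite{Sau} varies the length with the level of the
tree, and Grama, Sarin and Sameh \cite{GSS} vary it with the charge of a
cluster. Our contribution to the upper bound is a refinement rule and a choice of
lengths that give \eqref{err} at the stated cost for all points and all charges.

Superlinear lower bounds for exact problems of this kind come from the degree
bound of Strassen \cite{Str}, extended to real computation trees by Ben-Or
\cite{BO}. They do not apply directly to a fixed tolerance, and we know of no
earlier superlinear lower bound for \eqref{err}. We use the dimension counting
form of the degree bound, in the spirit of Sch\"onhage \cite{Sch} and Baur and
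Halupczok \cite{BH}. We make it insensitive to errors by means of the trace bound
for the rank of a perturbed identity matrix, see Alon \cite{Alon}.

\subsection{Motivation}
Multipole methods are usually said to take linear time at fixed accuracy. That
statement refers to the error relative to the size of each interaction. The
requirement \eqref{err} is different: a single unit charge produces potentials
of size $n$ at distance $1/n$, and these must be found to within $\varepsilon$.
This is why $n$ appears inside the logarithms in the table. Two questions arise.
Can \eqref{err} be met in linear time? How must the cost grow as $\varepsilon$
decreases? For nearly equispaced points filling $[0,1]$, we show that linear
time is possible, but only if the output depends nonlinearly on the charges,
although \eqref{sum} itself is linear. For the same points we find the exact
order of growth of the number of nonlinear operations.

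\section{Main result}
\subsection{Model of computation} \label{model}
An algorithm is an algebraic computation tree over $\mathbb{R}$. Its
\emph{linear operations} load a constant, add or subtract two numbers, or
multiply a number by a constant. Its \emph{nonlinear operations} multiply or
divide two computed numbers, take the square root of a positive number, or branch
three ways on the sign of a number. Constants may depend on the parameters of the
problem, such as $n$ and $\varepsilon$, but not on the input. Our upper bounds
also cover the handling of indices and pointers. Logarithms are to base $2$.

Fix $\theta \in [0,1]$ such that the discrete Fourier transform of length $N$, a
power of two, can be computed in $\OO(N \log^\theta N)$ linear operations. The
FFT gives $\theta = 1$, and the reader may take this value throughout. By
\cite[Theorem 1.1]{YL}, which refines \cite{OAI}, one may take $\theta = 0.997$.
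Implied constants depend at most on this choice of transform.

We work on $[0,1]$. An affine map reduces a general interval $[a,b]$ to this
case, with $\varepsilon$ replaced by $\min\{1,\varepsilon(b-a)\}$.

\subsection{Main result}
The following theorem holds for every configuration and has no parameter to
tune.

\begin{theorem} \label{main}
Let $n \ge 2$, $0 < \varepsilon \le 1$, $x_1 < \cdots < x_n \in [0,1]$ and
$\alpha_1,\ldots,\alpha_n \in \mathbb{R}$. Let $q_j$ be the least integer
$q \ge 2$ such that
\begin{equation} \label{qdef}
\#\Big\{ i : |x_i - x_j| < \frac{2^{-q}}{\varepsilon n} \Big\} \le q.
\end{equation}
The algorithm of \S\ref{algo} returns values that satisfy \eqref{err} after
$$
\OO\Big( \sum_{j=1}^n \log^{1+\theta} q_j \Big) \quad
\text{operations, of which} \quad
\OO\Big( \sum_{j=1}^n \log q_j \Big) \quad \text{are nonlinear.}
$$
\end{theorem}

The theorem and its two corollaries are proved in \S\ref{upper}. The first
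corollary restates the bound in the terms of \eqref{old}.

\begin{corollary} \label{cor1}
For every $\delta > 0$, the algorithm uses
$$
\OO\Big( n \log^{1+\theta} \Big( d_\delta + \frac{N_\delta}{n} \Big) \Big)
\quad \text{operations, where} \quad
d_\delta := \max\Big\{2, \Big\lceil \log \frac{1}{\varepsilon n \delta}
\Big\rceil \Big\}.
$$
\end{corollary}

If $\delta,\varepsilon \le 1/2$ and
$W = \log(\delta^{-1})\log(\varepsilon^{-1}) + N_\delta/n$, then
$d_\delta + N_\delta/n \le 2W$. Thus the bound $\OO(nW)$ in \eqref{old} becomes
$\OO(n \log^2 W)$. The second corollary treats the two families of points
considered in \cite{GMR}.

\begin{corollary} \label{cor2}
Let $\varepsilon \le 1/4$. On the Chebyshev nodes of $[0,1]$ the algorithm uses
$\OO(n (\log\log \varepsilon^{-1})^{1+\theta})$ operations, of which
$\OO(n \log\log \varepsilon^{-1})$ are nonlinear. The same holds with probability
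at least $1 - 5/n$ for independent uniform points, given in sorted order. In both
cases the cost is $\OO(n)$ for fixed $\varepsilon$.
\end{corollary}

\subsection{Lower bounds}
For $0 < h \le 1/(n+1)$, let $X_h$ be the set of nearly equispaced configurations
defined by
$$
|x_i - ih| \le h/4, \quad \text{for} \quad i = 1,\ldots,n.
$$

\begin{theorem} \label{low1}
There are absolute constants $c, q_* > 0$ with the following property. Suppose
that
$$
q := \min\Big\{ n, \log \frac{1}{\varepsilon n h} \Big\} \ge q_*.
$$
If an algorithm satisfies \eqref{err} for the charges $(1,0,1,0,\ldots)$ and all
$x \in X_h$, then it performs at least $c\, n \log q$ nonlinear operations for
some $x \in X_h$.
\end{theorem}

On $X_h$ all gaps are at least $h/2$, so $q_j \le q + 2$ for every $j$. Hence,
for $q \ge q_*$, the worst-case number of nonlinear operations needed on $X_h$ is
$\Theta(n \log q)$, and our algorithm attains it. In particular, for
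$h = 1/(n+1)$ and $2^{-n} \le \varepsilon \le 2^{-q_*}$ this number is
$$
\Theta(n \log\log \varepsilon^{-1}).
$$

We call an algorithm \emph{linear in the charges} if, for each fixed
configuration, its output is a linear function of $(\alpha_1,\ldots,\alpha_n)$.
A multipole method has this property when its tree and the lengths of its
expansions are chosen from the points and $\varepsilon$ alone.

\begin{theorem} \label{low2}
There are absolute constants $c, n_* > 0$ with the following property. Let
$n \ge n_*$, $\varepsilon \le 1$ and $h = 1/(n+1)$. If an algorithm is linear in
the charges and satisfies \eqref{err} for all charges and all $x \in X_h$, then
it performs at least $c\, n \log\log n$ nonlinear operations for some
$x \in X_h$ and some charges in $\{-1,0,1\}$.
\end{theorem}

For fixed $\varepsilon$, Theorem \ref{main} gives $\OO(n)$ operations in total on
these inputs. In our model, therefore, no algorithm that is linear in the charges
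can match Theorem \ref{main}, however fast its Fourier transforms are. Both lower
bounds are proved in \S\ref{lower}.

\begin{remark}
Since $q_j \le n$, the algorithm never uses more than $\OO(n \log^{1+\theta} n)$
operations, or more than $\OO(n \log n)$ nonlinear ones. This includes the
configuration of \cite[Remark 2.1]{GMR}, for which \eqref{old} is quadratic.
Theorem \ref{low1} with $h = 2^{-n}/n$ shows that exponentially tight clusters do
require $\Omega(n \log n)$ nonlinear operations.
\end{remark}

\begin{remark}
The results have three limitations. First, when linear operations are counted as
well, a factor $\log^\theta q$ separates our upper and lower bounds on $X_h$, and
we do not close this gap. Second, the lower bounds count any precomputation that
depends on the points, and they do not cover machines with unit-cost exponentials
or rounding. Third, all bounds concern exact arithmetic. Fast polynomial
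arithmetic generally needs extended precision \cite[\S 3.3]{Pan}, and we make no
claim about running times in double precision.
\end{remark}

\section{Algorithm} \label{algo}
\subsection{High level summary} \label{high}
Let $Q = \sum_i |\alpha_i|$. If $Q = 0$ we return zeros. Otherwise we replace
$x_i$ by $\varepsilon n x_i$ and $\alpha_i$ by $n \alpha_i / Q$, which divides
$u_j$ by $\varepsilon Q$. From here through \S\ref{complete} we use these units.
Thus
\begin{equation} \label{normal}
x_i \in [0,\varepsilon n], \qquad \sum_{i=1}^n |\alpha_i| = n,
\end{equation}
the goal is $|\tilde u_j - u_j| \le 1$, and the radius in \eqref{qdef} is
$2^{-q}$.

The algorithm has three stages. The first uses the points to divide the
interactions into direct and far ones. The second uses the charges to assign an
expansion length to each interval. The third computes the direct interactions
exactly, and the far interactions by an upward and a downward pass.

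\subsection{Informal description} \label{informal}
Let $t_0$ be the integer with $\varepsilon n < 2^{-t_0} \le 2 \varepsilon n$, and
call $[0,2^{-t_0})$ the root. A \emph{box of level $t \ge t_0$} is an interval
$[l 2^{-t}, (l+1) 2^{-t})$, with $l \in \mathbb{Z}$, contained in the root.
Levels may be negative. A box $B$ has center $c_B$, radius $r_B = 2^{-t-1}$ and
two children, and its parent is denoted by $B^*$. Put $t_+ = \max\{t,0\}$. A box
of level $t$ is \emph{heavy} if it contains more than $t_+^4$ of the points, and
\emph{light} otherwise. The parent of a heavy box is heavy.

We generate ordered pairs $(A,B)$ of boxes of equal level, starting from the root
paired with itself. A pair is \emph{near} if its boxes are equal or adjacent, and
\emph{far} otherwise. A near pair of two light boxes is \emph{direct}. Every
other near pair is \emph{refined}: it generates the four pairs formed by a child
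of $A$ and a child of $B$. The process stops, since no box with $t_+^4 \ge n$ is
heavy. The sets $A \times B$, taken over the generated far and direct pairs,
partition the square of the root.

Let $\TT$ be the set of boxes, other than the root, that occur in a generated
pair. A \emph{leaf} is a box of $\TT$ whose children are not in $\TT$. Let
$\FF(B)$ be the set of $A$ such that $(A,B)$ is a generated far pair. The parents
of such boxes are equal or adjacent. Hence $\FF(B)$ has at most three elements,
and each $A$ lies in at most three of the sets $\FF(B)$.

To choose the lengths, set $V_{\rm root} = 0$, and for $B \in \TT$ define
\begin{equation} \label{V}
Q_B = \sum_{x_i \in B} |\alpha_i|, \qquad
V_B = \frac14 V_{B^*} + Q_B + \sum_{A \in \FF(B)} Q_A.
\end{equation}
If $B$ has level $t$, let $p_B$ be the least integer $p_B \ge 2$ such that
\begin{equation} \label{order}
2^{-p_B}\, 2^t\, V_B \le \frac{1}{24}\, 2^{-|t|/2}.
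\end{equation}

The upward pass approximates the potential of the charges in each $A \in \TT$.
Let $\hat F_A(y) = \sum_{x_i \in A} \alpha_i/(x_i - y)$ if $A$ is a leaf, and let
$\hat F_A = F_{A'} + F_{A''}$ if $A$ has children $A',A'' \in \TT$. We expand at
infinity and truncate:
\begin{equation} \label{up}
\hat F_A(y) = \sum_{k=0}^\infty \frac{\mu_k(A)}{(y - c_A)^{k+1}}, \qquad
F_A(y) := \sum_{k=0}^{p_A - 1} \frac{\mu_k(A)}{(y - c_A)^{k+1}}.
\end{equation}
For a leaf, $\mu_k(A) = -\sum_{x_i \in A} \alpha_i (x_i - c_A)^k$. For any other
box,
\begin{equation} \label{shift}
\mu_k(A) = \sum_{D \in \{A',A''\}} \ \sum_{l=0}^{\min\{k,\, p_D - 1\}}
\binom{k}{l} (c_D - c_A)^{k-l} \mu_l(D).
\end{equation}
The downward pass collects the far interactions. Set $G_{\rm root} = 0$. For
$B \in \TT$ put
\begin{equation} \label{down}
\hat G_B = G_{B^*} + \sum_{A \in \FF(B)} F_A,
\end{equation}
and let $G_B$ consist of the first $p_B$ terms of the Taylor series of $\hat G_B$
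at $c_B$. These terms are obtained from the binomial series.

\subsection{Detailed description}
The steps below assume the normalization \eqref{normal}. Multiplying the output
by $\varepsilon Q$ restores the original units.

\begin{algorithm} \label{alg}
\textit{Input:} $x_1 < \cdots < x_n$ and $\alpha_1,\ldots,\alpha_n$.
\textit{Output:} $\tilde u_1,\ldots,\tilde u_n$, initially zero.
\begin{enumerate}[\quad 1:]
\item Generate the pairs level by level. When a box is first divided, locate its
center among its points by binary search.
\item For each $B \in \TT$, compute $Q_B$ from the prefix sums of $|\alpha_i|$,
then $V_B$ by \eqref{V}, and then $p_B$ by testing $2,3,\ldots$ in \eqref{order}.
\item For each leaf $A$, compute the coefficients of $F_A$.
\item Compute the other $F_A$ by \eqref{shift}, children before parents.
\item Compute the $G_B$ from \eqref{down}, parents before children.
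\item For each leaf $B$ and each $x_j \in B$, add $G_B(x_j)$ to $\tilde u_j$.
\item For each direct pair $(A,B)$ and each $x_j \in B$, add
$\sum_{x_i \in A,\, i \ne j} \alpha_i/(x_i - x_j)$ to $\tilde u_j$.
\end{enumerate}
\end{algorithm}

In steps 3 and 6, a leaf $B$ with at most $p_B$ points is treated one point at a
time, and any other leaf is treated by Lemma \ref{poly} below. Step 7 applies
Lemma \ref{poly} to the points of $A \cup B$, with the charges outside $A$ set to
zero. If the root is light, then $\TT$ is empty and step 7 computes the exact
answer.

\section{Proof of main result} \label{upper}
\subsection{Organization}
We recall the algebraic tools in \S\ref{prelim}. In \S\ref{tech} we bound the
size of the tree, the size of the groups treated exactly, and the error. These
bounds are combined in \S\ref{complete}, and the corollaries follow in
\S\ref{cors}.

\subsection{Preliminaries} \label{prelim}
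The next lemma is classical \cite{BM,Ger,Str}. We recall its derivation in order
to keep track of both operation counts.

\begin{lemma} \label{poly}
Let $N \ge 2$, and let at most $N$ distinct real points $z_i$ with real weights
$\beta_i$ be given. Each of the following can be computed exactly in
$\OO(N \log^{1+\theta} N)$ operations, of which $\OO(N \log N)$ are nonlinear:
\begin{enumerate}[\quad (i)]
\item the values at all $z_i$ of a given polynomial of degree at most $N$;
\item the sums $\sum_i \beta_i z_i^k$ for $0 \le k < N$;
\item the sums $\sum_{i \ne j} \beta_i/(z_i - z_j)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Three Fourier transforms and one pointwise product multiply two polynomials of
degree $d$ in $\OO(d \log^\theta (2d))$ operations, of which $\OO(d)$ are
nonlinear. By Newton's iteration the same bounds hold for inverting a power
series to $d$ terms and for division by a monic polynomial. Adding fractions
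along a balanced binary tree gives
$$
\sum_i \frac{\beta_i}{z - z_i} = \frac{U(z)}{P(z)}, \qquad
P(z) = \prod_i (z - z_i),
$$
within the stated bounds. Taking remainders down the same tree gives (i).
Expanding $U/P$ at infinity gives (ii). The $j$th sum in (iii) equals
$(\beta_j P''(z_j)/2 - U'(z_j))/P'(z_j)$, so (iii) follows from (i).
\end{proof}

\subsection{Technical lemmas} \label{tech}

\begin{lemma} \label{tree}
Step 1 of Algorithm \ref{alg} takes $\OO(n)$ operations, and
$\sum_{B \in \TT} p_B^2 = \OO(n)$.
\end{lemma}

\begin{proof}
Let $M_t$ be the number of boxes of level $t$ in $\TT$. The root has length at
most $2n$, so $M_t \le 2n\, 2^t$. A divided box is heavy or adjacent to a heavy
box. For $t \ge 2$ there are at most $n/(t-1)^4$ heavy boxes of level $t-1$, so
$M_t \le 6n/(t-1)^4$. Using the first bound for $t \le 1$ and the second for
$t \ge 2$, we obtain
\begin{equation} \label{count}
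\sum_t (1 + t_+^2) M_t = \OO(n), \qquad \sum_t \sqrt{n M_t} = \OO(n).
\end{equation}
Each box occurs in $\OO(1)$ generated pairs. A binary search among $N$ points
costs $\OO(1 + \sqrt N)$. By the Cauchy--Schwarz inequality, creating level $t$
therefore costs $\OO(M_t + \sqrt{n M_t})$, and the first claim follows from
\eqref{count}.

Let $S_t$ be the sum of $V_B$ over the boxes of level $t$ in $\TT$. Each box has
two children and lies in at most three sets $\FF(B)$. Hence \eqref{normal} and
\eqref{V} give $S_t \le S_{t-1}/2 + 4n$, so $S_t \le 8n$ for all $t$. Put
$m_B = 2^{-|t|/2} V_B$ for a box $B$ of level $t$. Since
\begin{equation} \label{six}
\sum_{t \in \mathbb{Z}} 2^{-|t|/2} < 6,
\end{equation}
we have $\sum_B m_B \le 48 n$. Condition \eqref{order} says that
$2^{p_B} \ge 24\, m_B\, 4^{t_+}$, so
$$
p_B \le 6 + 2 t_+ + \log(1 + m_B).
$$
Thus $p_B^2 = \OO(1 + t_+^2 + m_B)$, and \eqref{count} gives the second claim.
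\end{proof}

\begin{lemma} \label{local}
Suppose that $A$ and $B$ are equal or adjacent light boxes of the same level, and
that $A \cup B$ contains $N$ points. Then $N \le 2 q_j^4$ for every
$x_j \in A \cup B$. Moreover, every leaf is light, and every point lies in
$A \cup B$ for at most six direct pairs $(A,B)$.
\end{lemma}

\begin{proof}
Let $t$ be the level, so that $N \le 2 t_+^4$. This proves the first claim if
$q_j \ge t$. If $q_j \le t-1$, then all $N$ points are at distance less than
$2^{1-t} \le 2^{-q_j}$ from $x_j$, and $N \le q_j$ by the definition of $q_j$.

If $B$ is heavy, then so are its ancestors. The pair $(B,B)$ is then generated
and refined, so $B$ is not a leaf.

Finally, let $B_0$ be the largest light box containing a point $x_j$. A direct
pair $(A,B)$ with $x_j \in B$ has $B \subseteq B_0$. It therefore equals, or
descends from, one of at most three near pairs $(A_0,B_0)$. The pair $(B_0,B_0)$
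is never refined. A refined pair of distinct adjacent boxes generates exactly one
near pair, again of distinct adjacent boxes. So each $(A_0,B_0)$ accounts for at
most one direct pair. By symmetry, at most three direct pairs have $x_j \in A$.
\end{proof}

\begin{lemma} \label{accuracy}
The output of Algorithm \ref{alg} satisfies $|\tilde u_j - u_j| \le 1$ for all
$j$.
\end{lemma}

\begin{proof}
Fix $y = x_j$. By induction from the leaves, the exact potential of the charges
in a box $A \in \TT$ equals $F_A + \sum_{D \subseteq A} (\hat F_D - F_D)$, where
$D$ ranges over $\TT$. The recursion \eqref{down} telescopes along the boxes
containing $y$, and direct pairs are treated exactly. Consequently
\begin{equation} \label{split}
u_j - \tilde u_j = \sum_{D \in \mathcal{D}} (\hat F_D - F_D)(y) +
\sum_{B \in \TT,\ y \in B} (\hat G_B - G_B)(y).
\end{equation}
Here $\mathcal{D}$ is the set of $D \in \TT$ contained in some $A \in \FF(B)$
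with $y \in B$. These boxes $A$ are pairwise disjoint, so no $D$ is counted
twice.

Consider the first sum. We have $|\mu_k(D)| \le Q_D r_D^k$ for all $D \in \TT$
and all $k$. This is clear for leaves. It passes from children to parents by
\eqref{shift}, because the radius of a child and the distance between the two
centers are both half the radius of the parent. Now let $D \in \mathcal{D}$ have
level $t$, and put $d = |y - c_D|$. Then $d \ge 3 r_D$, so $d - r_D \ge 2^{-t}$.
Using $p_D \ge 2$, $Q_D \le V_D$ and \eqref{order}, we find
$$
|(\hat F_D - F_D)(y)| \le \frac{Q_D}{d - r_D} \Big(\frac{r_D}{d}\Big)^{p_D}
\le 4 \cdot 2^{-p_D}\, 2^t V_D \Big(\frac{r_D}{d}\Big)^2
\le \frac{2^{-|t|/2}}{6} \Big(\frac{r_D}{d}\Big)^2 .
$$
The sum of $(r_D/d)^2$ over one level is at most
$2(3^{-2} + 5^{-2} + \cdots) < 1/2$. By \eqref{six}, the first sum in
\eqref{split} is less than $1/2$ in absolute value.

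For the second sum, define the seminorm
$$
\|G\|_B = \sum_{k \ge 1} |a_k| (2 r_B)^k, \quad \text{where} \quad
G(z) = \sum_{k \ge 0} a_k (z - c_B)^k .
$$
The constant term is left out because it is never truncated. Since
$|c_B - c_{B^*}| = r_B$, for $k \ge 1$ we have
$$
\|(z - c_{B^*})^k\|_B = (3^k - 1) r_B^k \le \tfrac12 (2 r_{B^*})^k .
$$
Hence $\|G\|_B \le \frac12 \|G\|_{B^*}$ for every polynomial $G$. If
$A \in \FF(B)$, then $r_A = r_B$ and $|c_A - c_B| \ge 4 r_B$, so
$$
\|F_A\|_B \le \sum_{k \ge 0} \frac{Q_A r_B^k}{(|c_A - c_B| - 2 r_B)^{k+1}}
\le \frac{Q_A}{r_B}.
$$
By \eqref{V}, \eqref{down} and induction from the root, it follows that
$\|G_B\|_B \le \|\hat G_B\|_B \le V_B / r_B$. For $y \in B$, with $B$ of level
$t$, we conclude that
$$
|(\hat G_B - G_B)(y)| \le 2^{-p_B} \|\hat G_B\|_B \le 2^{-p_B}\, 2^{t+1} V_B
\le \frac{2^{-|t|/2}}{12}.
$$
At most one box of each level contains $y$, so the second sum in \eqref{split} is
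also less than $1/2$ in absolute value.
\end{proof}

\subsection{Completing the proof of Theorem \ref{main}} \label{complete}
The error bound is Lemma \ref{accuracy}. The normalization and step 1 cost
$\OO(n)$. A translation between boxes $A$ and $B$ in step 4 or 5 costs
$\OO(p_A^2 + p_B^2)$, including the powers and binomial coefficients, and each
box takes part in $\OO(1)$ translations. Step 2 costs $\OO(p_B)$ for each box,
after $\OO(n)$ operations for the prefix sums. A leaf $B$ with at most $p_B$
points costs $\OO(p_B^2)$ in steps 3 and 6, and a direct pair with at most one
point costs $\OO(1)$. By Lemma \ref{tree}, all of this work is $\OO(n)$.

Each remaining task is an application of Lemma \ref{poly} to the $N \ge 2$ points
of a leaf or of a direct pair. Divide its cost equally among these points. By
Lemma \ref{local}, the share of $x_j$ is $\OO(\log^{1+\theta} q_j)$ operations,
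of which $\OO(\log q_j)$ are nonlinear, and $x_j$ takes part in $\OO(1)$ such
tasks. Since $\log q_j \ge 1$, the term $\OO(n)$ is absorbed in both sums. \qed

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}} \label{cors}
We return to the original units. Let $\nu_j = \#\{i : |x_i - x_j| < \delta\}$.
For $q \ge d_\delta$ the radius in \eqref{qdef} is at most $\delta$, and
therefore
\begin{equation} \label{qnu}
q_j \le \max\{d_\delta, \nu_j\}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor1}]
The function $\log^{1+\theta}$ is concave on $[3,\infty)$. Apply Jensen's
inequality to the numbers $d_\delta + \nu_j \ge \max\{3,q_j\}$, whose mean is
$d_\delta + N_\delta/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Take $\delta = 1/n$, so that $d_\delta = \lceil \log \varepsilon^{-1} \rceil$. By
\eqref{qnu} it is enough to show that $\sum_j \log^2 \nu_j = \OO(n)$.

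The Chebyshev nodes are $x_j = (1 - \cos \phi_j)/2$ with
$\phi_j = \pi (j - \frac12)/n$. Put $j' = \min\{j, n+1-j\}$. Concavity of the
sine on $[0,\pi]$ gives
$$
|x_i - x_j| = \sin \frac{\phi_i + \phi_j}{2}\, \sin \frac{|\phi_i - \phi_j|}{2}
\ge \frac{\sin \phi_j}{2} \cdot \frac{|i-j|}{n} \ge \frac{j'\, |i-j|}{2 n^2}.
$$
Hence $\nu_j \le 1 + 4n/j' \le 5n/j'$, and
$\sum_j \log^2 \nu_j \le 2n \int_0^1 \log^2(5/s)\, ds = \OO(n)$.

For random points, $N_{1/n} = n + 2Y$, where $Y$ counts the unordered pairs at
distance less than $1/n$. Label the points in the order in which they were drawn.
A given pair is counted with probability at most $2/n$. Two pairs with one common
point are both counted with probability at most $4/n^2$, and disjoint pairs are
independent. Thus $Y$ has mean at most $n$ and variance at most $5n$. By
Chebyshev's inequality, $\sum_j \nu_j = N_{1/n} \le 5n$ with probability at least
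$1 - 5/n$.
\end{proof}

\section{Proof of the lower bounds} \label{lower}
\subsection{Organization}
We fix the charged points and let $m$ uncharged points move, each among $k^2$
positions. Lemma \ref{lagrange} shows that these positions can be told apart by
polynomials of degree only $\OO(k)$ in the position and the approximate
potential. Lemma \ref{dimension} shows that a short computation admits few
independent polynomials in its inputs and outputs. Lemma \ref{robust} compares
the two counts. We apply it in \S\ref{prooflow1} and \S\ref{prooflow2}.

\subsection{Technical lemmas}
Let $k \ge 2$ be an integer and let $I = [3/8,5/8]$. We call a function $g$
\emph{$k$-admissible} if
$$
g(z) = -\frac1z + \sum_{i \in S,\ i \ne 0} \Big( \frac{1}{i - z} - \frac1i \Big)
$$
for a finite set $S \subset \mathbb{Z}$ containing $0,1,\ldots,k$. Up to an
additive constant, $g$ is the potential of unit charges on $S$. For $\rho \ge 1$
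and complex $z$ we have, uniformly in $S$,
\begin{equation} \label{gbound}
|g(z)| = \OO(\rho) \quad \text{if} \quad |z| \le \rho \quad \text{and} \quad
\operatorname{dist}(z,\mathbb{Z}) \ge 1/4.
\end{equation}
Indeed, each term with $|i| \le 2\rho$ is at most $5$ in absolute value, and each
other term is at most $2\rho/i^2$. Below, $\delta_{rs}$ is the Kronecker symbol.

\begin{lemma} \label{lagrange}
There is an absolute constant $C_0$ with the following property. For every
$k$-admissible $g$ there are distinct points $\zeta_1,\ldots,\zeta_{k^2} \in I$
and real polynomials $L_1(z,v),\ldots,L_{k^2}(z,v)$, of degree less than $k$ in
each variable, such that for all $r,s$
$$
|L_r(\zeta_s,v) - \delta_{rs}| \le \frac1k \quad \text{whenever} \quad
|v - g(\zeta_s)| \le 2^{-C_0 k^4}.
$$
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ is the sum of the absolute values of the coefficients
of a polynomial. Let $L(z,v) = \sum_{l<k} A_l(z) v^l$ with $\deg A_l < k$, and
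put $\Phi(z) = L(z,g(z))$. We bound $\|L\|$ first by the values of $\Phi$ near
the poles of $g$, and then by its values on $I$.

Let $\Gamma$ be the union of the circles $|z - i| = 1/2$ for $i = 1,\ldots,k$,
and let $\sigma = \max_\Gamma |\Phi|$. At each such $i$, the function $g$ has a
simple pole with residue $-1$. Hence the Laurent coefficient of $(z-i)^{-l}$ in
$$
\sum_{l' \le l} A_{l'} g^{l'} = \Phi - \sum_{l' > l} A_{l'} g^{l'}
$$
is $(-1)^l A_l(i)$. Cauchy's estimate and \eqref{gbound} give
$$
|A_l(i)| \le \sigma + 2^{\OO(k^2)} \sum_{l' > l} \|A_{l'}\|.
$$
Lagrange interpolation at $1,\ldots,k$ gives
$\|A_l\| \le k (k+1)^k \max_i |A_l(i)|$. Using these two bounds for
$l = k-1,\ldots,0$ in turn, we obtain
\begin{equation} \label{step1}
\|L\| \le 2^{\OO(k^3)} \sigma.
\end{equation}

The function $\Psi(z) = \Phi(z) \sin^{k-1}(\pi z)$ is entire. Put
$\rho = 4k + \frac12$. By \eqref{gbound}, $|\Psi| \le 2^{\OO(k^2)} \|L\|$ on the
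circle $|z| = \rho$. Let $Y$ consist of $N \ge 2$ equally spaced points of $I$,
including both endpoints. Let $\omega(z) = \prod_{y \in Y} (z - y)$, and let
$\Pi$ be the polynomial of degree less than $N$ that interpolates $\Psi$ on $Y$.
Hermite's formula reads
$$
\Psi(z) - \Pi(z) = \frac{1}{2\pi \sqrt{-1}} \oint_{|\xi| = \rho}
\frac{\omega(z)}{\omega(\xi)}\, \frac{\Psi(\xi)}{\xi - z}\, d\xi .
$$
For $z \in \Gamma$, $|\xi| = \rho$ and $y \in Y$ we have
$|z - y|/|\xi - y| \le (k + \frac98)/(4k - \frac18) \le \frac12$. It follows that
$|\Psi - \Pi| \le 2^{\OO(k^2) - N} \|L\|$ on $\Gamma$. The points of $Y$ are more
than $1/(4N)$ apart, so Lagrange's formula gives
$|\Pi| \le N (4N(k+2))^N \max_Y |\Phi|$ on $\Gamma$. Since $|\sin \pi z|$ is
bounded below on $\Gamma$ by an absolute positive constant, \eqref{step1} yields
$$
\|L\| \le 2^{C_1 k^3} \Big( N (4N(k+2))^N \max_Y |\Phi| + 2^{-N} \|L\| \Big)
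$$
for an absolute integer $C_1 \ge 1$. Take $N = C_1 k^3 + 1$ and move the last
term to the left. The result is
\begin{equation} \label{step2}
\|L\| \le 2^{\OO(k^4)} \max_{y \in Y} |L(y,g(y))|.
\end{equation}

By \eqref{step2}, the $k^2$ functions $z^a g(z)^l$ with $0 \le a,l < k$ are
linearly independent on $Y$. Choose $\zeta_1,\ldots,\zeta_{k^2} \in Y$ to
maximize the absolute value of the determinant of their values, and define $L_r$
by $L_r(\zeta_s,g(\zeta_s)) = \delta_{rs}$. Cramer's rule and maximality give
$|L_r(y,g(y))| \le 1$ for all $y \in Y$. Hence $\|L_r\| \le 2^{\OO(k^4)}$ by
\eqref{step2}. Since $g = \OO(1)$ on $I$, we have
$|\partial_v L_r(\zeta_s,v)| \le 2^{\OO(k^4)}$ for $|v - g(\zeta_s)| \le 1$. The
lemma follows from the mean value theorem.
\end{proof}

\begin{lemma} \label{dimension}
Let an algorithm have inputs $z = (z_1,\ldots,z_m)$ and outputs
$v = (v_1,\ldots,v_m)$. Suppose that all inputs in a finite set
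$\ZZ \subset \mathbb{R}^m$ follow the same path, and that this path has at most
$T$ nonlinear operations. Then the functions on $\ZZ$ given by polynomials of
total degree at most $d$ in $(z,v(z))$ form a space of dimension at most
$3^T \binom{d+m}{m}$.
\end{lemma}

\begin{proof}
Let $w_1,\ldots,w_s$, with $s \le T$, be the results of the nonlinear products,
quotients and square roots on the path. The outputs are fixed affine functions of
$(z,w)$. So it suffices to bound the rank of the matrix of values of the
monomials of degree at most $d$ at the points $(z,w(z))$, $z \in \ZZ$.

Each $w_\nu$ satisfies an equation $f_\nu(z,w) = 0$, where $f_\nu$ is one of
$$
w_\nu - ab, \qquad w_\nu b - a, \qquad w_\nu^2 - a,
$$
and $a,b$ are affine in $z,w_1,\ldots,w_{\nu-1}$. The Jacobian of $(f_\nu)$ with
respect to $w$ is triangular. Its diagonal entries are $1$, $b$ or $2 w_\nu$,
respectively, and these are nonzero at our points. By the implicit function
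theorem, for small $\tau$ and each $z \in \ZZ$, the system
$$
f_\nu(z,w) = \tau w_\nu^3, \quad \text{for} \quad \nu = 1,\ldots,s,
$$
has a solution $w^\tau(z)$ that tends to $w(z)$ as $\tau \to 0$. Fix
$\tau \ne 0$ so small that replacing $w$ by $w^\tau$ does not lower the rank. At
the new points, a factor $w_\nu^3$ can be replaced by $f_\nu/\tau$, which has
lower degree. By repeating this, every monomial of degree at most $d$ becomes a
linear combination of monomials of degree at most $d$ in $z$ and at most $2$ in
each $w_\nu$. There are $3^s \binom{d+m}{m}$ of these.
\end{proof}

\begin{lemma} \label{robust}
Let $g_1,\ldots,g_m$ be $k$-admissible, and let $Z_j \subset I$ be the set of
$k^2$ points that Lemma \ref{lagrange} provides for $g_j$. Suppose that an
algorithm performs at most $T$ nonlinear operations on each input
$z \in Z_1 \times \cdots \times Z_m$. Suppose also that, for at least half of
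these inputs, its outputs satisfy
\begin{equation} \label{good}
|v_j(z) - g_j(z_j)| \le 2^{-C_0 k^4}, \quad \text{for} \quad j = 1,\ldots,m.
\end{equation}
Then $2 \cdot 9^T \ge (k/112)^m$.
\end{lemma}

\begin{proof}
The inputs follow at most $3^T$ different paths. Hence some set $\ZZ$ of at least
$k^{2m}/(2 \cdot 3^T)$ inputs satisfies \eqref{good} and follows a single path.
For $\zeta \in Z_j$, let $L_{j,\zeta}$ be the polynomial that Lemma
\ref{lagrange} attaches to $g_j$ and $\zeta$. Define a square matrix by
$$
M_{\zeta,z} = \prod_{j=1}^m L_{j,\zeta_j}\big(z_j, v_j(z)\big), \quad \text{for}
\quad \zeta, z \in \ZZ .
$$
Each row is a polynomial of degree at most $2km$ in $(z,v(z))$. By Lemma
\ref{dimension},
$$
\operatorname{rank} M \le 3^T \binom{2km + m}{m} \le 3^T \big(e(2k+1)\big)^m
\le 3^T (7k)^m .
$$
On the other hand, Lemma \ref{lagrange} gives
$M_{z,z} \ge (1 - 1/k)^m \ge 2^{-m}$ and
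$$
\sum_{\zeta \in \ZZ} M_{\zeta,z}^2 \le \prod_{j=1}^m \sum_{\zeta_j \in Z_j}
L_{j,\zeta_j}\big(z_j,v_j(z)\big)^2 \le \big( (1 + 1/k)^2 + 1 \big)^m \le 4^m .
$$
The trace of a matrix is at most the sum of its singular values. The
Cauchy--Schwarz inequality therefore gives
$$
\operatorname{rank} M \ge \frac{(\operatorname{tr} M)^2}{\sum_{\zeta,z}
M_{\zeta,z}^2} \ge \frac{|\ZZ|}{16^m} \ge \frac{k^{2m}}{2 \cdot 3^T \cdot 16^m}.
$$
Comparing the two bounds on the rank proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{low1}} \label{prooflow1}
Put $n' = \lceil n/2 \rceil$. For $0 \le i < n'$ and
$0 \le j < \lfloor n/2 \rfloor$, set
$$
x_{2i+1} = (2i+1) h, \qquad x_{2j+2} = (2j + 1 + 2 z_j) h, \quad \text{where}
\quad z_j \in I.
$$
These configurations belong to $X_h$. If $\alpha_{2i+1} = \beta_i$ and the
charges with even index vanish, then
\begin{equation} \label{embed}
2h\, u_{2j+2} = \sum_{i=0}^{n'-1} \frac{\beta_i}{(i - j) - z_j}.
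\end{equation}
Take all $\beta_i = 1$, and let $k = \lfloor q^{1/5} \rfloor$ and $m = n' - k$.
We regard $z_0,\ldots,z_{m-1}$ as inputs, and fix the other $z_j$ at $1/2$. For
$j < m$, the right side of \eqref{embed} equals $g_j(z_j) + \kappa_j$, where
$g_j$ is $k$-admissible and $\kappa_j$ is a constant. With no further nonlinear
operations, the given algorithm thus yields numbers
$v_j = 2h\, \tilde u_{2j+2} - \kappa_j$ such that
$$
|v_j - g_j(z_j)| \le 2 h \varepsilon n \le 2^{1-q}.
$$
If $q_*$ is large enough, then $2^{1-q} \le 2^{-C_0 k^4}$ and
$k/112 \ge q^{1/6}$. Also $m \ge n/4$, because $q \le n$. Let $T$ bound the
number of nonlinear operations on $X_h$. Lemma \ref{robust} gives
$2 \cdot 9^T \ge q^{n/24}$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{low2}} \label{prooflow2}
We use the same configurations, but give the charges random signs. The errors of
an algorithm that is linear in the charges then partly cancel, so the algorithm
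is much more accurate than \eqref{err} requires. Throughout, $n$ is sufficiently
large.

Let $b = \lfloor \sqrt n \rfloor$ and $k = \lfloor (\log n)^{1/5} \rfloor$.
Divide $\{0,\ldots,n'-1\}$ into $\lfloor n'/b \rfloor$ blocks of $b$ consecutive
integers and a remainder. Given signs $\sigma_l \in \{-1,1\}$, put
$\beta_i = \sigma_l$ on the $l$th block, and $\beta_i = 0$ on the remainder. Call
$j$ \emph{central} if all integers within distance $b/4$ of $j$ lie in one block,
and denote that block by $l(j)$. At least half of each block is central, so there
are $m \ge n/5$ central indices. The corresponding $z_j$ are the inputs, and the
other $z_j$ are fixed at $1/2$.

Let $j$ be central. For $i$ outside its block, $1/(i - j - z_j)$ differs from
$1/(i-j)$ by at most $2/(i-j)^2$, and these differences sum to $\OO(1/b)$. Since
$k \le b/4$, formula \eqref{embed} becomes
\begin{equation} \label{central}
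2h\, u_{2j+2} = \sigma_{l(j)}\, g_j(z_j) + \kappa_j(\sigma) + \OO(n^{-1/2}).
\end{equation}
Here $g_j$ is $k$-admissible and independent of $\sigma$, while
$\kappa_j(\sigma)$ is independent of $z$. In particular, the grid $\prod_j Z_j$
of Lemma \ref{robust} can be chosen before the signs.

Fix $z$ in this grid. By linearity, $\tilde u - u = E \alpha$ for a matrix $E$
that does not depend on $\alpha$. Applying \eqref{err} to a single unit charge
shows that every entry of $E$ has absolute value at most $\varepsilon \le 1$.
Thus each component of $\tilde u - u$ has the form $\sum_l \sigma_l e_l$ with
$|e_l| \le b$, and so $\sum_l e_l^2 \le n^{3/2}$. For independent uniform signs,
Hoeffding's inequality gives
$$
\mathbb{P}\Big( \max_i |\tilde u_i - u_i| > n^{7/8} \Big) \le
2n \exp(-n^{1/4}/2) \le \frac12 .
$$
Averaging over the grid, we find a single choice of $\sigma$ for which
$\max_i |\tilde u_i - u_i| \le n^{7/8}$ on at least half of the grid. Fix this
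$\sigma$, and put
$v_j = \sigma_{l(j)} (2h\, \tilde u_{2j+2} - \kappa_j(\sigma))$. By
\eqref{central} and $h < 1/n$, on that half of the grid we have
$$
|v_j - g_j(z_j)| = \OO(n^{-1/8}) \le 2^{-C_0 k^4}
$$
for all central $j$. Let $T$ bound the number of nonlinear operations on $X_h$
for these charges. Lemma \ref{robust} gives $2 \cdot 9^T \ge (k/112)^{n/5}$, and
therefore $T \ge c\, n \log\log n$. \qed

\end{document}
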